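\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{A double counting proof of the worst case bound\\ for Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Iteration is a standard method for solving Markov Decision Processes.
Hollanders, Gerencs\'er, Delvenne and Jungers proved that, with $n$ states and
at most $k$ actions per state, its greedy version stops within
$\frac{k}{k-1}\cdot\frac{k^n}{n}+o\big(\frac{k^n}{n}\big)$ iterations. Their
proof counts the policies that have a given set of improvement states by a
dimension argument in a tensor space, and then applies Hoeffding's inequality.
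We show that this count is not needed. The same bound, with an error term of
the same order, follows from two elementary observations of Mansour and Singh
by one double count and convexity.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) models a system that moves at random between
$n$ states. In each state a controller picks one of at most $k$ actions, and
this choice determines a reward and the distribution of the next state. The aim
is to find a policy, that is, one action per state, with the largest long term
reward. We refer to~\cite{Ber07,Put94} for background.

Howard's Policy Iteration (PI)~\cite{How60} looks for such a policy by
repeatedly changing the action in every state where a change is profitable. It
is strongly polynomial for a fixed discount factor~\cite{Ye11}. In general it
may take exponentially many iterations~\cite{Fea10}, even on deterministic MDPs
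with two actions per state~\cite{ZY26}. Mansour and Singh~\cite{MS99} lowered
the trivial upper bound $k^n$ to $13\cdot\frac{k^n}{n}$. Hollanders,
Gerencs\'er, Delvenne and Jungers~\cite[Theorem~1]{HGDJ16} then obtained
$\frac{k}{k-1}\cdot\frac{k^n}{n}+o\big(\frac{k^n}{n}\big)$, which to our
knowledge remains the best general bound in terms of $n$ and $k$ alone.

The key step of~\cite{HGDJ16} is that at most $(k-1)^d$ visited policies share
the same $d$ improvement states, where~\cite{MS99} had $k^d$. It rests on a
non-inclusion property of improvement sets, on an acyclicity lemma, and on the
linear independence of a family of tensors. Hoeffding's inequality then shows
that iterations with few improvement states are rare.

In this note we prove the bound of~\cite{HGDJ16} without any of these steps.
Call a state idle in an iteration if its action is not changed. The idea is to
fix a \emph{small set of idle states} instead of the whole set of improvement
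states. Any $\ell$ given states are simultaneously idle in at most $k^{n-\ell}$
iterations. In a long run, this forces the average proportion of idle states to
be at most $\frac1k+o(1)$. Each of the other states uses up one of the $k^n$
policies, and the bound follows.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:two} proves the
two observations that we take from~\cite{MS99}, and Section~\ref{sec:main}
derives the bound from them. Section~\ref{sec:relax} notes that the proof also
covers the relaxation studied in~\cite{HGDJ16}, and Section~\ref{sec:alt}
discusses related arguments.

\section{Problem statement}\label{sec:problem}

\begin{defi}[Markov Decision Process]
An MDP has $n$ \emph{states}, each with at most $k$ \emph{actions}, where
$k\ge2$. Each action has a reward and transition probabilities. A \emph{policy}
$\pi$ selects an action $\pi(s)$ in each state $s$, and so defines a reward
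vector $r^\pi$ and a transition matrix $P^\pi$. A reward criterion turns these
into a \emph{value} $v^\pi\in\mathbb R^n$.
\end{defi}

\begin{defi}[Domination]
We write $\sigma\succeq\pi$ if $v^\sigma\ge v^\pi$ entrywise, and
$\sigma\succ\pi$ if in addition $v^\sigma\neq v^\pi$.
\end{defi}

\begin{defi}[Switches]
A \emph{switch} changes the action of one state. It is \emph{improving} for
$\pi$ if, applied alone to $\pi$, it gives a policy $\sigma\succ\pi$. The set
$S^\pi$ of \emph{improvement states} consists of the states that have an
improving switch. The other states are \emph{idle} for $\pi$.
\end{defi}

We use the reward criterion only through two textbook
properties~\cite{Ber07}. Let $\sigma\ne\pi$ be policies, and consider the
switches that lead from $\pi$ to $\sigma$, one for each state where they differ.
\begin{itemize}
\item[(A)] If all of them are improving for $\pi$, then $\sigma\succ\pi$.
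\item[(B)] If none of them is improving for $\pi$, then $\sigma\preceq\pi$.
\end{itemize}
These are also the premises of~\cite{HGDJ16}. Property~(A) is Proposition~1
there. Property~(B) is Proposition~2 there (a policy without improving switches
is optimal), applied to the MDP that keeps only the actions of $\pi$ and
$\sigma$. Our results hold for every criterion that satisfies (A) and~(B), and
distinct policies may have equal values. For completeness, we recall the usual
verification.

\begin{prop}
Properties (A) and (B) hold for the discounted reward, for the total reward when
every policy terminates, and for the average reward when every $P^\pi$ is
irreducible.\footnote{For a general chain structure, the average reward alone
does not satisfy (B), and the comparison of policies must be refined. One
standard refinement compares discounted values for a discount factor close
enough to $1$, which falls under the first case.}
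\end{prop}

\begin{proof}
In each case $v^\sigma-v^\pi=Ng$, where $N$ is a nonnegative matrix with
positive diagonal. For a discount factor $\gamma$, take
$N=\sum_{t\ge0}(\gamma P^\sigma)^t$ and
$g=r^\sigma+\gamma P^\sigma v^\pi-v^\pi$. For the total reward, do the same with
$\gamma=1$ on the non-terminal states. For the average reward, let $h$ solve
$v^\pi+h=r^\pi+P^\pi h$, take $g=r^\sigma+P^\sigma h-h-v^\pi$, and let each row
of $N$ be the stationary distribution of $P^\sigma$.

The entry $g(s)$ depends on $\sigma$ only through $\sigma(s)$, and it is zero if
$\sigma(s)=\pi(s)$. Applied to a single switch, the identity therefore shows
that switching $s$ to $\sigma(s)$ is improving exactly when $g(s)>0$. Applied to
$\sigma$ itself, it then gives (A) and~(B).
\end{proof}

\begin{defi}[Greedy Policy Iteration]
Start from any policy $\pi_0$. As long as $S^{\pi_i}\neq\emptyset$,
\emph{iteration} $i$ builds $\pi_{i+1}$ from $\pi_i$ by making one improving
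switch, chosen arbitrarily, in every state of $S^{\pi_i}$.
\end{defi}

By (A), a run is a finite chain $\pi_0\prec\pi_1\prec\dots\prec\pi_m$, and by
(B) its last policy is optimal. We want to bound the number $m$ of iterations.

\section{Two properties of a run}\label{sec:two}

Both lemmas of this section go back to Mansour and Singh. The first one is
their Lemma~6, summed over the run. We prove it by walking backwards, as
in~\cite[Proposition~4]{HGDJ16}, but directly from (A) and~(B).

\begin{lem}[Switched states]\label{lem:switched}
We have $\sum_{i=0}^{m-1}|S^{\pi_i}|\le k^n$.
\end{lem}

\begin{proof}
Let $\sigma$ be obtained from $\pi_i$ by a nonempty subset of the switches of
iteration $i$. Then $\sigma\succ\pi_i$ by~(A). By (A) again, the switches from
$\sigma$ back to $\pi_i$ are not all improving for $\sigma$. By~(B), we can thus
undo one switch and obtain a policy $\sigma'\preceq\sigma$.

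Start at $\pi_{i+1}$ and repeat this until $\pi_i$ is reached. We meet
$|S^{\pi_i}|$ distinct policies $\sigma$ with
$\pi_i\prec\sigma\preceq\pi_{i+1}$. These ranges are disjoint for different $i$,
and there are at most $k^n$ policies.
\end{proof}

The second one is a form of their Lemma~4.

\begin{lem}[Idle states]\label{lem:idle}
Given $\ell$ distinct states, there are at most $k^{n-\ell}$ policies of the run
for which all of them are idle.
\end{lem}

\begin{proof}
Otherwise two such policies $\pi_i\prec\pi_j$ agree on the other $n-\ell$
states. They then differ only in states that are idle for $\pi_i$, so (B) gives
$\pi_j\preceq\pi_i$, a contradiction.
\end{proof}

\section{Main result: the upper bound by double counting}\label{sec:main}

\begin{thm}\label{thm:main}
For every integer $1\le\ell\le n$, the number $m$ of iterations of Greedy PI
satisfies
\begin{equation}\label{eq:main}
  m\cdot\Big(n-\ell-\frac nk\cdot n^{1/\ell}\Big)\le k^n .
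\end{equation}
In particular,
$m\le\frac{k}{k-1}\cdot\frac{k^n}{n}+o\big(\frac{k^n}{n}\big)$ as $n\to\infty$,
uniformly in $k$.
\end{thm}

\begin{proof}
We may assume $m\ge k^n/n$, since \eqref{eq:main} is clear otherwise. Let $z_i$
be the number of idle states of $\pi_i$, let $\bar z$ be the average of
$z_0,\dots,z_{m-1}$, and write $x_+=\max(x,0)$.

We count the pairs made of an index $i<m$ and an ordered list of $\ell$ distinct
states that are idle for $\pi_i$. The index $i$ lies in at least
$(z_i-\ell)_+^\ell$ pairs. There are at most $n^\ell$ lists, and by
Lemma~\ref{lem:idle} each lies in at most $k^{n-\ell}$ pairs. Since
$x\mapsto(x-\ell)_+^\ell$ is convex,
\[
  (\bar z-\ell)_+^\ell
  \;\le\;\frac1m\sum_{i=0}^{m-1}(z_i-\ell)_+^\ell
  \;\le\;\frac{n^\ell\,k^{n-\ell}}{m}
  \;\le\; n\cdot\Big(\frac nk\Big)^{\ell}.
\]
Hence $\bar z\le\ell+\frac nk\cdot n^{1/\ell}$. Lemma~\ref{lem:switched} says
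that $m\,(n-\bar z)\le k^n$, and \eqref{eq:main} follows.

Finally, take $\ell=\lceil\sqrt{n\ln n}\,\rceil$. Both $\ell/n$ and
$n^{1/\ell}-1$ are then $O\big(\sqrt{\ln n/n}\big)$. As
$\frac{k-1}{k}\ge\frac12$, inequality~\eqref{eq:main} gives
\[
  m\le\frac{k}{k-1}\cdot\frac{k^n}{n}\cdot
  \Big(1+O\big(\sqrt{\ln n/n}\big)\Big)
\]
with an absolute implied constant.
\end{proof}

The relative error has the same order as the one given by the proof
in~\cite{HGDJ16}.

\section{The proof also covers the relaxation}\label{sec:relax}

Hollanders et al.\ prove their bound for a larger class of sequences, called
pseudo-PI-sequences. These are sequences $\pi_0,\dots,\pi_m$ of policies with
abstract improvement sets, contained in a longer sequence $O$. Their definition
includes the following two requirements.
\begin{itemize}
\item[(i)] If $\pi$ precedes $\sigma$ in $O$, then $\pi$ and $\sigma$ differ in
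some state of $S^\pi$.
\item[(ii)] The policy $\pi_{i+1}$ comes at least $|S^{\pi_i}|$ places after
$\pi_i$ in $O$.
\end{itemize}
By (i), the policies of $O$ are distinct, so (ii) gives
Lemma~\ref{lem:switched}. Requirement (i) can also replace (B) in the proof of
Lemma~\ref{lem:idle}. The proof of Theorem~\ref{thm:main} uses nothing else, so
it applies to pseudo-PI-sequences unchanged.

There exist pseudo-PI-sequences of length
$\frac{k}{k-1}\cdot\frac{k^n}{n}+o\big(\frac{k^n}{n}\big)$
\cite[Theorem~2]{HGDJ16}. The double count therefore gives the best constant
that can be deduced from Lemmas~\ref{lem:switched} and~\ref{lem:idle}.

\section{Alternative approaches}\label{sec:alt}

Mansour and Singh use the argument of Lemma~\ref{lem:idle} with the set of
\emph{all} idle states of a policy. This bounds the number of iterations with at
most $pn$ switches by $\sum_{d\le pn}\binom nd k^d$
\cite[Corollary~13]{MS99}. That sum exceeds $k^n$ well before $p$ reaches
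$\frac{k-1}{k}$, and the tensor argument of~\cite[Proposition~5]{HGDJ16} serves
to replace its factor $k^d$ by $(k-1)^d$.

The factor $(k-1)^d$ can also be read from a structure theorem. Once ties are
broken, recording the number of improving switches in each state is a bijection
from the policies of a $k$-action MDP onto $\{0,\dots,k-1\}^n$. This is due to
G\"artner, Morris and R\"ust~\cite{GMR08} for unique sink orientations of grids;
see Taraviya and Kalyanakrishnan~\cite{TK19} for MDPs. That route requires a
proof of the bijection and a treatment of ties, followed as before by a binomial
tail bound and Lemma~\ref{lem:switched}.

Our proof does not establish the $(k-1)^d$ count in any form. Indeed, if
$d\,k^d\le k^n$, the inequalities of Section~\ref{sec:two} allow $k^d$ policies
with the same $d$ improvement states.

The counting device itself is known. Controlling a sum of indicators through
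their $\ell$-fold products is a way of proving Chernoff-type inequalities
without full independence~\cite{SSS95,IK10}, and our count is closest to the
version of Linial and Luria~\cite{LL14}. Counting the faces in which a vertex is
optimal is likewise classical for simple polytopes~\cite{Kal88}. Our
contribution is to notice that this device, applied to idle states, makes the
observations of~\cite{MS99} sufficient for the constant $\frac{k}{k-1}$.

\section{Summary}

A run of Greedy PI makes at most $k^n$ switches in total
(Lemma~\ref{lem:switched}), and it leaves any $\ell$ given states idle together
at most $k^{n-\ell}$ times (Lemma~\ref{lem:idle}). In Theorem~\ref{thm:main},
one double count turns these two facts into the bound
$\frac{k}{k-1}\cdot\frac{k^n}{n}+o\big(\frac{k^n}{n}\big)$ of Hollanders,
Gerencs\'er, Delvenne and Jungers, under the same assumptions and for any choice
among the improving actions.

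\end{document}
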